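# Converse reductions between logical settings for concept-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

De Raedt arranged the logical settings for concept-learning in a chain of efficient reductions, leading from interpretations through entailment and intensional inductive logic programming to satisfiability. We determine when these reductions can be reversed. For unrestricted hypotheses, the last step is an equivalence, witnessed by one finite background theory for each alphabet. For classes generated by clauses of bounded size and closed under renaming, assuming NP ≠ RP, PAC-learning from entailment or from any richer example language is possible only if that setting reduces to learning from interpretations. For function-free classes, PAC-learnability is equivalent to the existence of a randomized polynomial-time reduction to finite interpretations.

**Keywords:** inductive logic programming, computational learning theory, reductions, incomplete examples.

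## 1 Introduction

An example for a logical concept can be an interpretation, a clause, a clause read against a background theory, or a whole clausal theory. The main result of [De Raedt, 1997, Theorem 6] connects these settings by efficient reductions that leave the hypotheses unchanged:

$$\begin{matrix}\in_i\\ \in_{ext,B}\end{matrix}\ \trianglelefteq\ \in_e\ =\ \in_{pi}\ \trianglelefteq\ \in_{int,B}\ \trianglelefteq\ \in_s .$$

PAC-learnability therefore passes from right to left. The theorem leaves two matters undecided. One is whether satisfiability is really more general than intensional inductive logic programming, and which further settings it captures. The other is when, for a given class of hypotheses, learnability passes from left to right.

This paper addresses both. Firstly, the last step of the chain is an equivalence. Two conditions characterize the settings that can be translated into satisfiability, and a single background theory simulates all of them in linear time, with ground atoms as examples.

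Secondly, we prove a converse of the whole chain. Consider any bounded clause language closed under renaming predicates, such as $k$-CNF or $jk$-CT. Consider also any example language that contains the partial interpretations and is closed under conjunction and renaming. Unless NP = RP, the class is PAC-learnable from these examples only if they can be reduced to interpretations, and the learner can then be used to compute the reduction. Functors and recursion are allowed, and coverage need not be decidable. The same analysis shows that no non-trivial class of this kind is learnable from satisfiability. For these classes, this answers the first open question of [De Raedt, 1997].

Section 2 collects some facts from logic. Section 3 treats unrestricted hypotheses, and Section 4 proves the converse for PAC-learning. Related work is discussed in Section 5, and Section 6 concludes.

## 2 Logic

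We use first order logic without equality. An *alphabet* is a finite set of predicates, functors and constants. A *clause* is a finite set of literals, read as a universally quantified disjunction. A *theory* is a finite set of clauses, read as a conjunction.

For a clause $c$, we write $\neg c$ for the set of ground literals obtained by negating its literals and replacing its variables by new constants. Thus $H\models c$ iff $H\wedge\neg c$ is unsatisfiable. The *weight* $w(c)$ is the number of distinct predicates in $c$.

We use compactness, and the fact that a satisfiable set of clauses has a Herbrand model over any alphabet containing its symbols and a constant.

**Property 1**

*(a) Satisfiable theories with pairwise disjoint predicates have a satisfiable union.*

*(b) If $c\models d$ for clauses $c,d$, and $d$ is not a tautology, then every predicate of $c$ occurs in $d$.*

*(c) If clauses $c_1,\dots,c_n$ ($n\ge1$) have pairwise disjoint predicates and together entail a clause $d$, then one of them entails $d$.*

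**Proof:** (a) Take the union of Herbrand models over a common universe.

(b) Suppose $p$ occurs in $c$ but not in $d$. In a model of $\neg d$, make $p$ everywhere true or everywhere false, so that $c$ holds.

(c) Suppose every $c_i\wedge\neg d$ is satisfiable. Group each $c_i$ with the literals of $\neg d$ on its predicates, put the remaining literals in one more group, and apply (a). $\square$

## 3 Concept-learning

### 3.1 Settings and reductions

A *setting* consists of a decidable set of examples, encoded as strings, and a coverage relation $e\in_x H$. Hypotheses are theories over a given alphabet $\Sigma$. A *solution* of a set of labelled examples is a hypothesis that covers the positive ones and none of the negative ones. De Raedt's settings are as follows.

| Setting | Example $e$ | $H$ covers $e$ iff |
|---|---|---|
| $\in_i$ | Herbrand interpretation | $e$ is a model of $H$ |
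| $\in_{pi}$ | finite set of ground literals | $H\wedge e$ is satisfiable |
| $\in_e$ | clause | $H\models e$ |
| $\in_{int,B}$ | clause | $B\wedge H\models e$ |
| $\in_s$ | theory | $H\wedge e$ is satisfiable |

The setting $\in_{ext,B}$ is the case of $\in_{int,B}$ in which the examples and the members of $B$ are ground atoms. In this section, examples and background theories may use symbols outside $\Sigma$.

**Definition 1** *A reduction from $\in_x$ to $\in_y$ on a class $L$ maps each labelled example of $\in_x$ to a labelled example of $\in_y$ with the same solutions in $L$. It is efficient if it runs in polynomial time.*

When $L$ contains all theories over $\Sigma$, this is De Raedt's notion. The settings $\in_e$ and $\in_{pi}$ reduce to each other by negating examples and exchanging labels, and we identify them.

### 3.2 The top of the chain

**Definition 2** *A setting is disjunctive if*

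1. *the relation $e\notin_x H$ is recursively enumerable, and*
2. *whenever $H$ covers $e$ and $H\models G_1\vee\dots\vee G_r$, for theories $G_1,\dots,G_r$ over $\Sigma$ and $r\ge0$, some $G_j$ covers $e$.*

**Example 1** Learning from satisfiability is disjunctive. The first condition is the completeness theorem. The second holds because a model of $H\wedge e$ satisfies some $G_j$. The same argument applies when examples are arbitrary first order sentences. Learning from interpretations is also disjunctive when an example lists only its true atoms, even over an infinite Herbrand base. That case is not covered by De Raedt's reductions.

**Theorem 1** *For every $\Sigma$ there is a finite theory $B_\Sigma$ such that, for every setting $\in_x$, the following are equivalent.*

1. *There is a computable map $\rho$ from examples to theories such that $e\in_x H$ iff $\rho(e)\in_s H$.*
2. *The setting is disjunctive.*
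3. *There is a linear-time map $\rho$ from examples to ground atoms such that $e\in_x H$ iff $B_\Sigma\wedge H\not\models\rho(e)$.*

*The theory $B_\Sigma$ has one predicate outside $\Sigma$ and one non-Horn clause.*

**Proof:** For 3 ⇒ 1, use $B_\Sigma\wedge\neg\rho(e)$. The implication 1 ⇒ 2 follows as in Example 1. We prove 2 ⇒ 3.

*Ground clauses for an example.* Enumerate the theories $G$ that do not cover $e$. In each, replace the variables by unused constants from a list $k_0,k_1,\dots$, negate the result, and put it in clausal form. Let $W_e$ be the union of these sets of ground clauses. A single program enumerates $W_e$ from $e$.

By compactness, $H\wedge W_e$ is unsatisfiable iff $H$ entails a finite disjunction of theories that do not cover $e$. By Definition 2, and because $H\models H$, we obtain

$$e\in_x H\iff H\wedge W_e\text{ is satisfiable}.\tag{1}$$

*Codes.* Add a new binary functor and finitely many new constants, and use Prolog list notation. Represent $k_n$ by the list $\kappa_n$ consisting of $n+1$ empty lists. The codes of $p(\bar u)$ and $\neg p(\bar u)$ are $[p^+,\bar u]$ and $[p^-,\bar u]$. The code of a clause is the list of the codes of its literals.

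Fix a non-deterministic one-tape Turing machine that takes a program and an input, runs the program, and selects any one clause that it outputs. The machine writes the code of that clause in postfix notation, followed by $\#$, and halts in state $q_h$ on the first symbol of the code.

We simulate it by the following rules, applied at the root of a term. The first three lines start the machine, supply blanks, and perform each right or left transition from $(q,a)$ to $(q',a')$. The remaining lines parse the output. There is one parsing rule for each functor or constant $f$ used in codes, where $f$ has arity $r\geq 0$ and tape symbol $\dot f$.

$$\begin{aligned}
&[start,X]\Rightarrow[q_0,[\,],X],\qquad [q,L,[\,]]\Rightarrow[q,L,[blank]],\\
&[q,L,[a|R]]\Rightarrow[q',[a'|L],R],\\
&[q,[Z|L],[a|R]]\Rightarrow[q',L,[Z,a'|R]],\\
&[q_h,L,R]\Rightarrow[parse,R,[\,]],\\
&[parse,[\dot f|R],[X_r,\dots,X_1|S]]\Rightarrow[parse,R,[f(X_1,\dots,X_r)|S]],\\
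&[parse,[\#|R],[Y]]\Rightarrow[or|Y].
\end{aligned}$$

Let $z$ be a list of bits encoding $e$ and the fixed program that enumerates $W_e$. The terms $[or|u]$ reachable from $[start,z]$ are exactly those in which $u$ codes a clause of $W_e$.

*The background theory.* Let $t$ be a new unary predicate. The theory $B_\Sigma$ consists of

$$\begin{aligned}
&t(v)\leftarrow t(u) &&\text{for each rule }u\Rightarrow v,\\
&p(\bar X)\leftarrow t([p^+,\bar X]),\qquad \leftarrow p(\bar X)\wedge t([p^-,\bar X]) &&\text{for each predicate }p\in\Sigma,\\
&t(X)\vee t([or|Y])\leftarrow t([or,X|Y]),\qquad \leftarrow t([or]),\\
&t([or,[goal,X],[start,X]])\leftarrow .
\end{aligned}$$

It does not depend on the setting. Put $\rho(e)=t([goal,z])$, which is computable in linear time.

In any model of $B_\Sigma$, the atom $t([or,u_1,\dots,u_m])$ implies $t(u_1)\vee\dots\vee t(u_m)$. A model of $B_\Sigma\wedge H\wedge\neg\rho(e)$ therefore satisfies $t([start,z])$. It then satisfies $t$ on all reachable terms, and hence satisfies every clause of $W_e$, with $k_n$ read as $\kappa_n$.

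Conversely, let $M$ be a model of $H\wedge W_e$. Define a map $h$ from ground terms of the enlarged alphabet to $M$. It commutes with the functors and constants of $\Sigma$, sends $\kappa_n$ to the value of $k_n$, and is arbitrary on the other terms whose outermost symbol is new. For $p\in\Sigma$, make $p(\bar u)$ true iff $p(h(\bar u))$ holds in $M$. This satisfies all ground instances of $H$, and it satisfies $W_e$.

Let $T$ consist of the codes of true ground literals, the terms $[goal,u]$ with $u\ne z$, and the terms reachable from $[start,z]$ that do not begin with $or$, including $[start,z]$ itself. Make $t$ true exactly on $T$ and on the lists $[or,u_1,\dots,u_m]$ with some $u_j\in T$.

The clauses for rules hold because each clause of $W_e$ has a true literal, and no rule applies to a list beginning with $or$. The clauses for predicates hold by definition. If some $u_j\in T$, then either $u_1\in T$ or a later member is in $T$, which verifies the non-Horn clause. The atom $t([or])$ is false. For every $u$, one of $[goal,u]$ and $[start,u]$ is in $T$, which verifies the last clause. Finally, $\rho(e)$ is false.

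Thus $B_\Sigma\wedge H\not\models\rho(e)$ iff $H\wedge W_e$ is satisfiable, and (1) finishes the proof. $\square$

**Corollary 1** *Learning from satisfiability and intensional inductive logic programming with background $B_\Sigma$ efficiently reduce to each other. Every $\in_{int,B}$ efficiently reduces to $\in_{int,B_\Sigma}$.*

**Proof:** Combine Theorem 1, exchanging labels, with De Raedt's reduction $e\mapsto B\wedge\neg e$. $\square$

**Property 2** *Already for two propositional atoms $p,q$, the setting $\in_s$ does not reduce to $\in_e$, and $\in_e$ reduces neither to $\in_i$ nor to any $\in_{ext,B}$. Moreover, Corollary 1 needs both a new predicate and a non-Horn clause.*

**Proof:** In each setting, a labelled example requires either that $H$ has a model in a certain set $M$ of assignments to $p,q$, or that it has none. The unsatisfiable hypothesis distinguishes the two cases, and the hypotheses with one model determine $M$. Hence reductions preserve $M$.

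Satisfiability yields every set $M$. Entailment yields the nine subcubes and the empty set. Interpretations yield singletons, and a fixed extensional background yields at most three non-empty sets. This proves the first claim.

A background without new predicates yields the intersections of its own set of models with subcubes. If it yields the full set, it therefore misses $p\leftrightarrow q$. A Horn background yields sets closed under intersection of assignments, so it misses $p\vee q$. $\square$

For unrestricted hypotheses, the chain therefore takes the following form, where $\lhd$ marks a step that cannot be reversed in general:

$$\begin{matrix}\in_i\\ \in_{ext,B}\end{matrix}\ \lhd\ \in_e\ =\ \in_{pi}\ \lhd\ \in_{int,B_\Sigma}\ =\ \in_s .$$

## 4 Computational learning theory

We now show that the strict steps become reversible on the classes that remain learnable.

### 4.1 PAC-learning: definitions

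Predicates are divided into finitely many *sorts*. Each sort is an infinite numbered supply of predicates of one arity. A *renaming* is a permutation of the predicates that preserves sorts. Sorts can, for instance, separate target predicates from background predicates.

**Definition 3** *A bias $\mathcal C$ is a polynomial-time decidable set of non-tautological clauses that is closed under renaming and whose members have at most $k$ symbol occurrences, for some constant $k$. Its clauses over $\Sigma$ form $\mathcal C(\Sigma)$. Its hypotheses over $\Sigma$ are the subsets of $\mathcal C(\Sigma)$.*

Clauses that differ only in variable names are identified, so $\mathcal C(\Sigma)$ can be listed in time polynomial in $|\Sigma|$. Examples are $k$-CNF [Valiant, 1984], $jk$-CT [De Raedt and Džeroski, 1994], and their Horn, definite and range-restricted fragments.

**Definition 4** *An example language $X$ is a set of theories that contains all finite sets of ground literals and is closed under union and renaming. An example over $\Sigma$ is a member of $X$ that uses symbols of $\Sigma$ and possibly further constants. Coverage under $X$ is $\in_s$.*

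The smallest example language gives learning from entailment, and the largest gives learning from satisfiability. Horn theories and function-free theories give intermediate settings.

A bias is *PAC-learnable under $X$* if some algorithm has the following behaviour. It receives $\Sigma,\epsilon,\delta$ and examples drawn from an arbitrary distribution and labelled by a target $H\subseteq\mathcal C(\Sigma)$. With probability at least $1-\delta$, it returns $G\subseteq\mathcal C(\Sigma)$ of error at most $\epsilon$. Its running time is polynomial in $|\Sigma|$, $1/\epsilon$, $1/\delta$ and the example size. As in [De Raedt, 1997], the output belongs to the class being learned.

**Property 3** *A bias is PAC-learnable under $X$ iff there is an algorithm* Fit *which, given $\Sigma$, $\delta$ and a finite sample that has a solution in the bias, returns such a solution with probability at least $1-\delta$, in time polynomial in the input size and $1/\delta$.*

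**Proof:** Run the learner on the uniform distribution over the $m$ examples, with $\epsilon=1/(2m)$ [Pitt and Valiant, 1988]. Conversely, a solution of $\lceil(|\mathcal C(\Sigma)|+\ln(2/\delta))/\epsilon\rceil$ random examples has error at most $\epsilon$ with probability at least $1-\delta/2$, by a union bound over the hypotheses [Blumer *et al.*, 1987]. $\square$

An unsatisfiable example is negative for every hypothesis and carries no information. No interpretation behaves like this, since the empty hypothesis covers every interpretation. Reductions to interpretations are therefore required to handle only satisfiable examples. For such an example $e$ over $\Sigma$, put

$$K(e)=\{c\in\mathcal C(\Sigma)\mid e\wedge c\text{ is satisfiable}\}.$$

**Definition 5** *$X$ reduces to interpretations on $\mathcal C$ if, for every $\Sigma$ and every satisfiable example $e$ over $\Sigma$, there is a Herbrand interpretation $I_e$ such that, for all $H\subseteq\mathcal C(\Sigma)$,*

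$$e\in_s H\iff I_e\in_i H.$$

The clauses of $\mathcal C(\Sigma)$ true in $I_e$ are then exactly those of $K(e)$.

### 4.2 Reversing the reductions

**Definition 6** *A conflict is a triple $(e,c,c')$, with $e\in X$ and $c,c'\in\mathcal C$, such that $e\wedge c$ and $e\wedge c'$ are satisfiable but $e\wedge c\wedge c'$ is not.*

**Example 2** The partial interpretation $\{penguin,\neg flies\}$ forms a conflict with the clauses $bird\leftarrow penguin$ and $flies\leftarrow bird$.

**Theorem 2** *$X$ reduces to interpretations on $\mathcal C$ iff there is no conflict.*

**Proof:** Given a conflict $(e,c,c')$, the interpretation $I_e$ would have to satisfy $c$ and $c'$ but not their conjunction.

Suppose there is no conflict. We first show:

(∗) *For every satisfiable example $e$ and ground atom $a$, there is $l\in\{a,\neg a\}$ such that $e\wedge l$ is satisfiable and $K(e\wedge l)=K(e)$.*

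This is clear if $K(e)$ is empty. Otherwise, if both literals fail, there are $c,c'\in K(e)$ such that $e\wedge a\wedge c$ and $e\wedge\neg a\wedge c'$ are unsatisfiable. Then $(e,c,c')$ is a conflict.

Now enumerate the Herbrand base over $\Sigma$ and the constants of $e$, and decide its atoms one at a time by (∗). Let $I_e$ be the result. Each ground instance of a clause in $e\cup K(e)$ is decided at a finite stage and is consistent with that stage, so it is true in $I_e$.

If $e\wedge H$ is satisfiable, then $H\subseteq K(e)$, and $I_e$ is a model of $H$. The converse holds because $I_e$ is a model of $e$. $\square$

The next theorem is the main step. We cannot in general check the learner's output, because coverage may be intractable or undecidable. We therefore build a sample in which *every* solution reveals a satisfying assignment of a given formula.

**Theorem 3** *If there is a conflict and $\mathcal C$ is PAC-learnable under $X$, then NP = RP.*

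**Proof:** Weights are bounded, so we may choose a conflict $(e,c^0,c^1)$ that maximizes $w(c^0)+w(c^1)$. Let $\Sigma_0$ consist of its symbols and a constant.

*Step 1: two distinguished models.* By compactness, there is a maximal set $A$ of ground literals over $\Sigma_0$ such that $e\wedge A\wedge c^b$ is satisfiable for both $b=0$ and $b=1$.

Suppose $A$ contains neither $a$ nor $\neg a$. By maximality, one of the two sets of clauses entails $\neg a$, and one entails $a$. These must be different sets, since both are satisfiable. Hence each of them decides every ground atom. Let $J^b$ be the unique Herbrand model of $e\wedge A\wedge c^b$. We have $J^0\ne J^1$ because $(e,c^0,c^1)$ is a conflict. By compactness:

(†) *Every finite set of ground literals true in $J^b$ is entailed by $e\wedge A'\wedge c^b$ for some finite $A'\subseteq A$.*

Choose a finite set $Y$ of ground atoms with two properties. It contains an atom on which $J^0$ and $J^1$ differ. And for each $b$ and each clause of $\mathcal C(\Sigma_0)$ false in $J^b$, it contains the atoms of a ground instance of that clause false in $J^b$.

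Let $S^b$ be the set of literals on $Y$ true in $J^b$. By (†), there is a finite $A_0\subseteq A$ such that $f=e\wedge A_0$ satisfies

$$f\wedge c^b\models S^b\qquad(b=0,1).\tag{2}$$

Our algorithm has built into it $f$, $Y$, $S^0$, $S^1$, and the truth values of the clauses of $\mathcal C(\Sigma_0)$ in $J^0$ and $J^1$. It also contains a table of entailment between clauses of size at most $k$. This table is finite, since there are finitely many pairs of such clauses up to the names of symbols.

*Step 2: the sample.* Let $\varphi$ be a 3-CNF formula with $n$ variables. Make $n$ disjoint copies of the predicates of $\Sigma_0$, preserving sorts, and keep the functors and constants. This gives $\Sigma$. A subscript $i$ denotes the $i$-th copy of an object. For $\sigma\in\{0,1\}^n$, put

$$F=\bigwedge_i f_i,\qquad H_\sigma=\{c_i^{\sigma_i}\mid 1\le i\le n\},\qquad J_\sigma=\bigcup_i J_i^{\sigma_i}.$$

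The sample consists of:

- (P1) the positive example $F$;
- (P2) the positive example $\neg d$, for each $d\in\mathcal C(\Sigma)$ entailed by none of the clauses $c_i^b$;
- (N1) the negative example $F\wedge S_i$, for each $i$ and each complete assignment $S$ to $Y$ other than $S^0$ and $S^1$;
- (N2) the negative example $F\wedge S_i^{\alpha}\wedge S_j^{\beta}\wedge S_l^{\gamma}$, for each clause of $\varphi$, where the values $\alpha,\beta,\gamma$ of its variables $i,j,l$ falsify it.

All of these examples belong to $X$, and the sample can be built in polynomial time.

If $\sigma$ satisfies $\varphi$, then $H_\sigma$ is a solution. It covers (P1), as $J_\sigma$ shows. It covers (P2) by Property 1(c). By (2), it covers no example in (N1) or (N2).

*Step 3: clauses that connect different copies.* Let $G\subseteq\mathcal C(\Sigma)$ be any solution. By (P2), each $d\in G$ is entailed by some $c_i^b$. Call $d$ *local* if all its predicates lie in one copy. We claim that a non-local $d\in G$ is true in every $J_\tau$.

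Suppose instead that $c_i^b\models d$ and that a ground instance $d\theta$ is false in $J_\tau$. Then $\tau_i=1-b$. Split the negated literals of $d\theta$ into the set $R'$ of those in copy $i$ and the set $R$ of the others. By (†), there is a finite $A'\subseteq A$ with

$$e_i\wedge A'_i\wedge c_i^{1-b}\models R'.$$

Put $e'=e_i\wedge A'_i\wedge R$, which belongs to $X$. Then:

- $e'\wedge c_i^{1-b}$ is true in $J_\tau$;
- $e'\wedge d$ is true in $J_{\tau'}$, where $\tau'$ is $\tau$ with its $i$-th bit changed, because $J_{\tau'}$ satisfies $c_i^b$ and $R$ is unaffected;
- $e'\wedge c_i^{1-b}\wedge d$ is unsatisfiable, because it entails $R$, $R'$ and $d\theta$.

So $(e',d,c_i^{1-b})$ is a conflict. By Property 1(b), $d$ contains every predicate of $c_i^b$. Being non-local, it contains another predicate as well. Hence $w(d)>w(c^b)$, which contradicts maximality. This proves the claim.

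*Step 4: decoding.* Let $G_i$ be the set of local clauses of $G$ in copy $i$. By (P1), $G\wedge F$ has a model. By (N1), for each $i$ this model satisfies $S_i^b$ for some $b$. By the choice of $Y$, any local clause in copy $i$ that is false in $J_i^b$ contradicts $S_i^b$. Hence $J_i^b$ is a model of $G_i$.

Using the built-in truth values, we can therefore find in polynomial time a vector $\tau$ such that $J_i^{\tau_i}$ is a model of $G_i$ for all $i$. By Step 3, $J_\tau$ is a model of all of $G$. It also satisfies $F$ and every $S_i^{\tau_i}$. Since $G$ covers no example in (N2), $\tau$ satisfies $\varphi$.

To decide $\varphi$, run Fit with $\delta=1/2$ for its allotted time, try to decode its output, and accept only if the resulting assignment satisfies $\varphi$. This places 3-SAT in RP. $\square$

Theorems 2 and 3 show that learnability forces a reduction to exist. We next use the learner to compute it. Fit is reliable only on samples that have a solution, so we need a sample that has one whatever the answer to our question is.

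**Theorem 4** *If there is no conflict and $\mathcal C$ is PAC-learnable under $X$, then $K(e)$ can be computed in randomized polynomial time from $\Sigma$ and a satisfiable example $e$.*

**Proof:** We decide whether $e\wedge c$ is satisfiable, for $c\in\mathcal C(\Sigma)$, by recursion on clauses of larger weight. If $c$ is empty, the answer is no.

Otherwise, form $\Sigma'$ from two disjoint copies of the predicates of $\Sigma$, keeping the other symbols. Subscripts again denote copies. Put

$$f=\neg c_1\wedge e_2,$$

where the new constants of $\neg c_1$ occur neither in $\Sigma'$ nor in $e$. By Property 1(a), $f$ is satisfiable. For $d\in\mathcal C(\Sigma')$,

$$f\wedge d\text{ is unsatisfiable}\iff e_2\wedge d\models c_1.\tag{3}$$

For each $d\in\mathcal C(\Sigma')$ with $c_1\models d$ and $w(d)>w(c)$, decide recursively whether $f\wedge d$ is satisfiable. Entailment between clauses is again read from a finite table.

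*Case 1: $f\wedge d$ is unsatisfiable for some such $d$.* By (3), $c_1$ and $d$ are equivalent in the presence of $e_2$. By Property 1(a), $e\wedge c$ is then satisfiable iff $e_1\wedge e_2\wedge d$ is. The example $e_1\wedge e_2$ is satisfiable and $w(d)>w(c)$, so one more recursive call gives the answer.

*Case 2: $f\wedge d$ is satisfiable for all such $d$.* Form a sample with the negative example $f$ and the positive example $e_1$. Add the positive example $\neg d$ for every $d\in\mathcal C(\Sigma')$ entailed by neither $c_1$ nor $c_2$.

If $e\wedge c$ is satisfiable, then $\{c_1\}$ is a solution. Otherwise $\{c_2\}$ is a solution, since it contradicts $e_2$ and is consistent with $e_1$ by Property 1(a). So Fit returns a solution $G$. Answer yes iff some clause of $G$ entails $c_1$.

A positive answer is correct because $G$ covers $e_1$. Suppose that no clause of $G$ entails $c_1$. The example $f$ is satisfiable and $f\wedge G$ is not. By Theorem 2, some $d\in G$ is false in $I_f$, so $f\wedge d$ is unsatisfiable. The positive examples ensure that $c_1\models d$ or $c_2\models d$.

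Assume $c_1\models d$. In the present case this forces $w(d)\le w(c)$. By Property 1(b), $d$ then has exactly the predicates of $c_1$. Since $e_2$ is satisfiable, Property 1(a) shows that $\neg c_1\wedge d$ is unsatisfiable. So $d\models c_1$, which was excluded.

Hence $c_2\models d$, and $\neg c_1\wedge e_2\wedge c_2$ is unsatisfiable. By Property 1(a), so is $e_2\wedge c_2$. The negative answer is therefore correct.

The recursion has depth at most $k$. Each call makes polynomially many further calls on polynomially larger inputs. Thus Fit is called polynomially often, and an inverse polynomial $\delta$ makes all calls succeed with probability at least $2/3$. Majority voting reduces the error enough to treat every $c\in\mathcal C(\Sigma)$. $\square$

We can now state the converse of De Raedt's theorem.

**Theorem 5 (main result)** *Assume NP ≠ RP. For every bias $\mathcal C$ and every example language $X$, the following are equivalent.*

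1. *$\mathcal C$ is PAC-learnable under $X$.*
2. *$X$ reduces to interpretations on $\mathcal C$, and the clauses of $\mathcal C(\Sigma)$ true in $I_e$ can be listed in randomized polynomial time.*

*If $\mathcal C$ is function-free, these are also equivalent to:*

3. *$X$ reduces to finite interpretations on $\mathcal C$, and $I_e$ can be written down in randomized polynomial time.*

**Proof:** 1 ⇒ 2. By Theorem 3 there is no conflict. Apply Theorems 2 and 4.

2 ⇒ 1. Given a sample with a solution $H$, let $G$ consist of the clauses of $\mathcal C(\Sigma)$ that are true in $I_e$ for every positive $e$. Then $G$ covers the positive examples. Since $H\subseteq G$, it covers no negative example. Apply Property 3.

3 ⇒ 2. Clauses of bounded size can be evaluated in a finite interpretation in polynomial time.

2 ⇒ 3. Compute $K=K(e)$. Let $P$ be the union of the sets $\neg d$ for $d\in\mathcal C(\Sigma)\setminus K$, with separate new constants for each $d$. The interpretation provided by statement 2 satisfies $K$ and falsifies each such $d$. Hence $P\wedge K$ is satisfiable, and $K(P)=K$.

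Consider the function-free ground atoms over the predicates of $\Sigma$ and the constants of $\Sigma$ and $P$, adding a constant if there is none. Arities are bounded, so there are polynomially many. For each such atom $a$ not yet assigned by $P$, compute $K(P\wedge a)$. Add $a$ to $P$ if the result is $K$, and add $\neg a$ otherwise. There is no conflict by Theorem 2, so (∗) shows that $K(P)=K$ is preserved.

At the end, $P$ describes a finite interpretation. It satisfies every clause of $K$, since each is consistent with $P$. It falsifies every other clause of $\mathcal C(\Sigma)$ by construction. It can therefore serve as $I_e$. $\square$

Finite interpretations reduce efficiently to every example language. Hence, **on a function-free bias, all the settings in which the bias is PAC-learnable reduce to one another in randomized polynomial time.**

The complexity assumption is necessary. If NP = RP, then 1-CNF is PAC-learnable from entailment, because finding a solution is an NP search problem. Yet the conflict $(\emptyset,p,\neg p)$ rules out a reduction to interpretations.

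### 4.3 Consequences for particular settings

Throughout this subsection we assume NP ≠ RP.

**Corollary 2** *No bias containing a non-empty clause is PAC-learnable from satisfiability, even from ground examples.*

**Proof:** Let $c_1,c_2$ be copies of such a clause on disjoint predicates. Let $e$ be the clausal form of the ground formula $\neg c_1\vee\neg c_2$. By Property 1(a), $(e,c_1,c_2)$ is a conflict. Apply Theorem 3. $\square$

**Corollary 3** *Suppose no clause of $\mathcal C$ uses a predicate twice. Then $\mathcal C$ is PAC-learnable from entailment iff no two clauses of $\mathcal C$ have a resolvent.*

**Proof:** Suppose $c$ and $c'$ resolve on $p$. Rename so that they share only the predicate $p$, and take ground instances $a\vee r$ and $\neg a\vee r'$. The set of literals $e=\neg r\wedge\neg r'$ is consistent and does not mention $p$. Making $p$ everywhere true or everywhere false shows that $e$ is consistent with each clause. So $(e,c,c')$ is a conflict.

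Suppose there are no resolvents. Extend a consistent set $e$ of ground literals to $I_e$ by making an unassigned atom true iff it is an instance of a positive literal in $\mathcal C(\Sigma)$. In a ground instance of a clause of $\mathcal C(\Sigma)$, every literal not assigned by $e$ is then true. Thus a clause is false in $I_e$ iff $e$ falsifies one of its instances. This can be tested by matching in polynomial time, and it gives statement 2 of Theorem 5. $\square$

The conflict between two complementary unit clauses shows that $k$-CNF and $jk$-CT are not PAC-learnable from entailment for any $k\ge1$. Theorems 8 and 9 of [De Raedt, 1997] state this for $k\ge3$. The argument given there shows that it is NP-hard to decide whether a solution exists. On its samples, however, the input formula is itself a solution whenever there is one. Deducing non-learnability from such an argument requires efficient evaluation of hypotheses, a requirement stressed by [ten Cate *et al.*, 2022]. Theorem 3 supplies the missing step.

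**Example 3** Learnability can survive above entailment. Let $X$ consist of the ground Horn theories, and let the clauses of $\mathcal C$ have only negative literals. The least Herbrand model of $e$ can serve as $I_e$, so $\mathcal C$ is PAC-learnable under $X$.

Finally, Theorem 5 also applies to the intensional setting in which the background theory is part of the learner's input.

**Corollary 4** *Suppose some sort of propositional atoms is unused by $\mathcal C$, and $X$ is closed under adding $\neg s$ to every clause of a theory, for $s$ of that sort. Then $\mathcal C$ is PAC-learnable under $\in_{int,B}$, with $B\in X$ given as input, iff the statements of Theorem 5 hold.*

**Proof:** A learner under $X$ handles the intensional setting through $e\mapsto B\wedge\neg e$. Conversely, given examples $e_1,\dots,e_m\in X$, take new atoms $s_j$ of the unused sort and put $B=\bigwedge_j(e_j\vee\neg s_j)$. Then $B\wedge H\models\neg s_j$ iff $e_j\wedge H$ is unsatisfiable. Running the intensional learner on the clauses $\neg s_j$, with labels exchanged, gives Fit as in Property 3. $\square$

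## 5 Related work

The settings and the forward reductions are those of [De Raedt, 1997]. Further settings for incomplete first order examples are studied by [Bouthinon *et al.*, 2006], who compare learning from possibilities with learning from satisfiability. For function-free Horn expressions, [Khardon, 1999] gives learners in several settings when membership and equivalence queries are available. The present results use no queries and apply to every bias.

Theorem 1 builds on two classical ideas: finite axiomatization with auxiliary predicates [Kleene, 1952; Craig and Vaught, 1958], and the simulation of Turing machines by Horn clauses [Tärnlund, 1977]. What it adds is the characterization in terms of coverage, and one background theory that works for all disjunctive settings without changing the hypotheses.

In propositional logic, [Boros *et al.*, 1999] determine the complexity of fitting data with missing bits for a list of function classes. In a different model of partial observation, [Michael, 2007] transfers learnability from complete examples for monotone formulae and gives negative results for particular classes. Filling in missing values according to their sign, as in Corollary 3, is familiar from such work. Theorem 5 shows that replacing examples by complete interpretations is also *necessary*, for every bias and every example language. The dichotomies of [Dalmau, 1999] and [Chen and Valeriote, 2019] concern a different task, in which examples are complete assignments and quantified variables belong to the hypothesis.

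The absence of conflicts resembles the independence property of [Cohen *et al.*, 2000]. Independence was shown by [Broxvall *et al.*, 2002] to be necessary for the tractability of certain disjunctive constraints. Those results concern deciding satisfiability. A learner only has to succeed on solvable samples, and its output may be impossible to check. The weight arguments in Theorems 3 and 4 deal with this difficulty.

## 6 Conclusions

We have determined when the reductions between the logical settings can be reversed. For unrestricted hypotheses, satisfiability coincides with intensional inductive logic programming over one fixed background theory, while the steps into and out of entailment are strict. For a bias, and assuming NP ≠ RP, learnability passes up the chain exactly when the richer examples can be reduced to interpretations and the clauses true in them can be computed efficiently.

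Some questions remain. Theorem 5 uses De Raedt's definition of PAC-learning, in which the output belongs to the class, and says nothing about arbitrary predictors. Its proof also needs the bound on clause size. Finally, negations of Horn clauses are not closed under conjunction, so the setting in which only Horn clauses serve as examples of entailment is not covered.
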